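# Assignability of dichotomy spectrum by continuous feedback over finite-dimensional aperiodic bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discrete linear control systems whose coefficients are continuous functions over a homeomorphism of a finite-dimensional compact metric space, with a dense orbit and no periodic points. In state dimension two we also require the base to be totally disconnected or a torus translation. For every uniformly completely controllable system of this kind with invertible state matrices, we characterize the dichotomy spectra that continuous feedback can assign. The criterion is a homotopy condition. It rests on the fact that every cocycle homotopic to a closed loop is conjugate to a closed loop. The theorem of Cuong and Doan is a special case, and for recurrent coefficients their feedback can be taken recurrent.

*Keywords:* time-varying systems, dichotomy spectrum, control systems, linear cocycles, quasi-periodic systems.

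## 1. Introduction

The dichotomy spectrum of Sacker and Sell [21] plays the part of the eigenvalues in the stability theory of time-varying systems. Its assignment is therefore a natural form of the pole placement problem. Cuong and Doan [9] considered
$$x_{n+1}=A_nx_n+B_nu_n,\qquad x_n\in\mathbb R^d,\quad n\in\mathbb Z,\tag{1}$$
with $A_n$, $A_n^{-1}$ and $B_n$ bounded. Using the triangularization in [4], they showed that under uniform complete controllability any union of at most $d$ disjoint compact intervals is the dichotomy spectrum of a closed loop with bounded feedback. Later work established the converse for one-sided systems [3] and treated the nonuniform spectrum [5]. For time-invariant plants, the assignment of Lyapunov invariants by time-varying feedback is studied in [23].

In these results the feedback is an arbitrary sequence subject to growth bounds. It need not inherit any structure from the plant. Suppose instead that $A_n=A(T^n\omega)$ and $B_n=B(T^n\omega)$ are driven by a dynamical system $(\Omega,T)$, as happens for quasi-periodic plants. We ask which spectra can be assigned by a feedback $U_n=U(T^n\omega)$ with $U$ continuous on $\Omega$.

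Theorem 4 answers this question for uniformly completely controllable systems over finite-dimensional aperiodic bases with a dense orbit. For $d=2$ the base is further assumed to be totally disconnected or a torus translation. There are exactly two obstructions:

- the homotopy class of some closed loop must allow an invariant splitting with enough summands;
- over a uniquely ergodic base, each interval of positive length needs a summand of rank at least two.

Every system (1) has a model in which both obstructions vanish, so the theorem of [9] follows (Corollary 6). Both obstructions occur for quasi-periodic systems (Corollary 7).

Stabilization over a compact base flow was studied by Johnson and Nerurkar [18], and obstructions to pole shifting over rings appear in [7]. That a homotopy class can exclude hyperbolicity or domination is known from [10, 15]. Moving perturbations into a small open set by conjugation is a device used by Avila, Bochi and Damanik [1] for small perturbations. To realize large ones, we combine a factorization of finite-horizon feedback products with theorems of Vaserstein [22] and Gutman [13]. Nonuniform cocycles over arbitrary non-atomic uniquely ergodic bases were found by Avila and Damanik [2]. We need such cocycles with a prescribed spectral interval in a prescribed homotopy class, and we construct them directly.

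Section 2 contains the definitions and statements. Subsection 3.1 produces cocycles with a given spectrum. Subsections 3.2 and 3.3 show how to reach them by feedback, and Subsection 3.4 completes the proofs. Two constructions for uniquely ergodic bases are given in the Appendix.

**Notations.** Norms are Euclidean or the induced operator norms. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $R_\theta$ is the rotation of $\mathbb R^2$ by the angle $\theta$. Maps on $\Omega$, subbundles and splittings are continuous unless stated otherwise. Supports are closed.

## 2. Preliminaries and main results

### 2.1. Dichotomy spectrum of linear cocycles

The following assumption is in force throughout.

**(H1)** $\Omega$ is a compact metric space of finite covering dimension $m$, and $T:\Omega\to\Omega$ is a homeomorphism with a dense orbit and no periodic points.

A *cocycle* on a subbundle $E\subset\Omega\times\mathbb R^d$ is a continuous family of isomorphisms $C(\omega):E(\omega)\to E(T\omega)$. If no bundle is named, $C$ is a map $\Omega\to GL_d(\mathbb R)$. Homotopies are taken among cocycles on the same bundle. The evolution operator of $x_{n+1}=C(T^n\omega)x_n$ from time $0$ to time $n$ is $\Phi_C(n,\omega)$.

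Two cocycles are *conjugate*, written $C\sim C'$, if $C'=(H\circ T)^{-1}CH$ for a continuous family of automorphisms $H(\omega)$ of the fibres. Conjugacy gives kinematic equivalence along every orbit.

**Definition 1 (Dichotomy spectrum).** A cocycle $C$ has an *exponential dichotomy* if there are continuous invariant projections $\Pi(\omega)$ and constants $c,\alpha>0$ such that
$$\|\Phi_C(n,\omega)\Pi(\omega)\|+\|\Phi_C(-n,\omega)(I-\Pi(\omega))\|\le ce^{-\alpha n}\qquad(n\ge0,\ \omega\in\Omega).$$
The set $\Sigma_{\rm ED}(C)$ consists of those $\gamma\in\mathbb R$ for which $e^{-\gamma}C$ has no exponential dichotomy.

The spectrum is invariant under conjugacy, and the spectrum of a direct sum is the union of the spectra. We also use the following standard facts.

**(S1)** $\Sigma_{\rm ED}(C)$ is a nonempty finite union of disjoint compact intervals. The bundle splits into nonzero invariant subbundles whose spectra are these intervals. If $\omega$ has a dense orbit, then $\Sigma_{\rm ED}(C)$ is the dichotomy spectrum on $\mathbb Z$ of the sequence $C(T^n\omega)$. See [21].

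**(S2)** The endpoints of the spectrum are
$$\max\Sigma_{\rm ED}(C)=\lim_{n\to\infty}\tfrac1n\max_\omega\log\|\Phi_C(n,\omega)\|,\qquad \min\Sigma_{\rm ED}(C)=-\lim_{n\to\infty}\tfrac1n\max_\omega\log\|\Phi_C(n,\omega)^{-1}\|.$$
If $T$ has a unique invariant probability measure $\mu$, the maxima over $\omega$ can be replaced by integrals against $\mu$ [12].

**(S3)** If $C_k\to C$ uniformly and $C$ has an exponential dichotomy, then so does $C_k$ for large $k$, with projections bounded uniformly in $k$ [14, §7.6].

### 2.2. Setting and the statement of the main results

Let $A:\Omega\to GL_d(\mathbb R)$ and $B:\Omega\to\mathbb R^{d\times s}$ be continuous, and consider
$$x_{n+1}=A(T^n\omega)x_n+B(T^n\omega)u_n.\tag{2}$$
Put $b_j(\omega):=\Phi_A(j+1,\omega)^{-1}B(T^j\omega)$.

**Definition 2 (Uniform complete controllability).** System (2) is *uniformly completely controllable* if there is $K$ such that $[b_0(\omega),\dots,b_{K-1}(\omega)]$ has rank $d$ for all $\omega$.

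This means that every state can be reached from $0$ in $K$ steps, a property unchanged by feedback. By compactness, it is equivalent to the condition of [9] along a dense orbit. Since $b_{j+i}(\omega)=\Phi_A(j,\omega)^{-1}b_i(T^j\omega)$, the images of any $K$ consecutive $b_j$ span $\mathbb R^d$.

**Definition 3.** A *closed loop* is a map $A+BU$ that is invertible at every point, where $U:\Omega\to\mathbb R^{s\times d}$ is continuous. A set is *continuously assignable* if it is the dichotomy spectrum of a closed loop.

For a compact interval $[a,b]$, define
$$r(a,b):=\begin{cases}2&\text{if $a<b$ and $T$ is uniquely ergodic},\\ 1&\text{otherwise}.\end{cases}$$
The plane requires one more assumption, which cannot simply be omitted (Remark 8).

**(H2)** If $d=2$, then $\Omega$ is totally disconnected or $T$ is a translation of a torus.

**Theorem 4 (Continuously assignable spectra).** *Assume (H1) and (H2).*

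*(i) Let (2) be uniformly completely controllable, and let $[a_1,b_1],\dots,[a_\ell,b_\ell]$ be disjoint compact intervals, $\ell\ge1$. Their union is continuously assignable if and only if some closed loop is homotopic to a cocycle with an invariant splitting*
$$\Omega\times\mathbb R^d=E_1\oplus\dots\oplus E_\ell,\qquad \operatorname{rank}E_i\ge r(a_i,b_i).$$
*In particular, $\sum_i r(a_i,b_i)\le d$ is necessary.*

*(ii) All such unions with $\sum_i r(a_i,b_i)\le d$ are continuously assignable if and only if (2) is uniformly completely controllable and some closed loop is homotopic to a cocycle with an invariant splitting into line bundles.*

The control-theoretic part of the proof is the following result.

**Theorem 5 (Assignment within a homotopy class).** *Assume (H1) and (H2), and let (2) be uniformly completely controllable. Every cocycle $C$ homotopic to a closed loop is conjugate to a closed loop. If $T$ is a torus translation and $A,B,C$ are real-analytic, then the feedback and the conjugacy can be chosen real-analytic.*

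The *hull* of a bounded sequence is the closure of its translates under pointwise convergence. The sequence is *recurrent* if its hull is minimal.

**Corollary 6 (Bounded and recurrent systems).** *Let (1) be uniformly completely controllable in the sense of [9], with $A_n,A_n^{-1},B_n$ bounded. Every nonempty union of at most $d$ disjoint compact intervals is the dichotomy spectrum of $(A_n+B_nU_n)$ for some bounded $(U_n)$ with $(A_n+B_nU_n)^{-1}$ bounded. If $(A_n,B_n)$ is recurrent, then $(A_n,B_n,U_n)$ can be chosen recurrent.*

The first assertion is the main theorem of [9].

**Corollary 7 (Quasi-periodic systems).** *Let $T$ be a minimal translation of the torus $\mathbb T^k$, $k\geq1$, and let (2) be uniformly completely controllable. Let $\Sigma\neq\emptyset$ be a disjoint union of $p$ points and $q$ compact intervals of positive length.*

*(i) If $\Sigma$ is continuously assignable, then $p+2q\le d$. The converse holds if $A$ is homotopic to a constant. It holds for every $A$ if $k\le2$ and $d\ne2$.*

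*(ii) For $k=1$ and $d=2$, the converse fails exactly when all of the following hold: $p=2$; $\det A>0$; $A$ is not homotopic to a constant; $\operatorname{rank}B\le1$ everywhere; and $B$ vanishes somewhere.*

*(iii) If $A,B$ are real-analytic, $A$ is homotopic to $I$ and $p+2q\le d$, then $\Sigma$ is assigned by a real-analytic feedback. No arithmetic condition on the frequencies is needed.*

**Remark 8.** (i) On $\mathbb R/2\pi\mathbb Z$ take $T\omega=\omega+\alpha$ with $\alpha/\pi$ irrational, $A(\omega)=R_\omega$ and $B(\omega)=(\sin\omega)e_1$. Then
$$\det[B(T\omega),A(T\omega)B(\omega)]=\sin\omega\,\sin^2(\omega+\alpha).$$
The sine vanishes at most once on each orbit, so Definition 2 holds with $K=4$. Nevertheless, by Corollary 7, every closed loop has connected spectrum.

(ii) Theorems 4 and 5 fail without (H2). Let $T$ be a minimal diffeomorphism of $S^3$ [11]. Take $A=R_1$ and $B=\beta e_1$, where $\beta\not\equiv0$ is supported in a set with ten consecutive disjoint iterates. Any two nonzero vectors $b_j(\omega)$ are independent, so minimality gives uniform complete controllability. Also, $A$ is homotopic to $I$.

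Write a closed loop as $(I+BV)R_1$. By connectedness, $\det(I+BV)>0$, and $I+BV$ preserves the rays of $\pm e_1$. Its action on angles therefore has a lift fixing $\pi\mathbb Z$, with displacement less than $\pi$, and with no displacement where $\beta=0$. Hence lifted angles grow under the closed loop at an average rate between $1-\pi/10$ and $1+\pi/10$. An invariant line field would lift to a real function on $S^3$ and force this rate into $\pi\mathbb Z$. Thus no closed loop has disconnected spectrum.

(iii) Bases with periodic points or of infinite dimension are not treated here.

## 3. Proof of the main results

We first find a cocycle with the desired spectrum in a given homotopy class. We then prove Theorem 5 by comparing two facts. Feedback can insert any prescribed number of rank-one factors on a suitable open set. Up to conjugacy, two homotopic cocycles differ by a number of such factors that does not depend on this set.

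### 3.1. Dichotomy spectrum within a homotopy class

**Proposition 9.** *Every cocycle $C$ on a bundle of rank at least $r(a,b)$ is homotopic to a cocycle with spectrum $[a,b]$.*

*Proof.* By polar decomposition, $C$ is homotopic to an isometric cocycle $Q$. For continuous $f:\Omega\to\mathbb R$, the cocycle $e^fQ$ stretches all vectors of a fibre equally, so its spectrum is connected. By (S2), this spectrum is the set of values $\int f\,d\mu$, where $\mu$ ranges over the invariant probability measures.

If $a=b$, take $f=a$. If $T$ is not uniquely ergodic, take a suitable affine function of some $f$ that separates two invariant measures.

Now let $T$ be uniquely ergodic and $a<b$. Among the cocycles homotopic to $C$, choose one having an invariant splitting with the largest possible number of nonzero summands. There are two cases.

- Some summand $E$ has rank at least two. By maximality and (S1), every cocycle in the given homotopy class on $E$ has connected spectrum. Lemma 17 provides one whose spectrum has length $b-a$.
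- All summands are line bundles. Let $E$ be the sum of two of them. Lemma 16 provides a homotopic cocycle on $E$ whose spectrum is an interval of length $b-a$.

Multiply the cocycle on $E$ by a positive constant to move its spectrum to $[a,b]$. Give every remaining summand the spectrum $\{a\}$. ∎

### 3.2. Feedback products on a finite horizon

In Subsections 3.2 and 3.3, system (2) is uniformly completely controllable.

Let $O\subset\Omega$ be open. An *elementary map on $O$* is a map $I+\xi v$, where $\xi:\Omega\to\mathbb R^d\setminus\{0\}$, the row $v:\Omega\to\mathbb R^{1\times d}$ is supported in $O$, and $\det(I+\xi v)=1+v\xi>0$. It is a *row map* if $\xi$ is one of the $e_i$. Inverses of elementary maps on $O$, and their conjugates $H(I+\xi v)H^{-1}$, are again elementary on $O$.

Let $\varphi_1,\dots,\varphi_r$ be a partition of unity, and put $\sigma_i=\varphi_1+\dots+\varphi_i$, $\sigma_0=0$. Then
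$$I+\xi v=(I+\xi v_r)\cdots(I+\xi v_1),\qquad v_i:=\frac{\varphi_i\,v}{1+\sigma_{i-1}v\xi}.\tag{3}$$
Indeed, the partial products are $I+\sigma_i\xi v$. These have positive determinant, so each factor is elementary.

**Lemma 10.** *Every elementary map on $O$ is a product of at most $2d^2$ row maps on $O$.*

*Proof.* By (3), it is a product of $d$ elementary maps, the $i$-th of which is supported in $O\cap\{\xi_i\ne0\}$. Let $I+\xi v$ be this factor. Choose a function $\rho$ supported in $O\cap\{\xi_i\neq0\}$ and equal to $1$ on $\operatorname{supp}v$, and set
$$S:=\prod_{j\ne i}\bigl(I+\rho\,(\xi_j/\xi_i)\,e_je_i^\top\bigr).$$
On $\operatorname{supp}v$ we have $Se_i=\xi/\xi_i$. Hence $I+\xi v=S(I+e_i\,\xi_ivS)S^{-1}$, which is a product of $2d-1$ row maps. ∎

For a finite sequence $V=(V_j)$ of continuous $s\times d$ matrix functions, put
$$P_j(V):=(I+b_{j-1}V_{j-1})\cdots(I+b_0V_0),\qquad P_0(V):=I.$$
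Call $V$ *positive* if $\det(I+t\,b_jV_j)>0$ for all $j$ and all $t\in[0,1]$. Positivity is preserved under multiplication by functions with values in $[0,1]$.

**Lemma 11.** *Let $j_0\ge0$, and let $\xi$ be a continuous nonvanishing vector function near $\omega_0$. There are $k\in[j_0+K,j_0+2K)$, $u\in\mathbb R^s$ and a positive sequence $V_{j_0},\dots,V_{k-1}$ defined near $\omega_0$ such that, near $\omega_0$,*
$$(I+b_{k-1}V_{k-1})\cdots(I+b_{j_0}V_{j_0})\,\xi=b_ku.$$

*Proof.* Relabel the indices so that $j_0=0$. Let $k\ge K$ be minimal with $\xi(\omega_0)\in\sum_{j=K}^k\operatorname{Im}b_j(\omega_0)$. Then $k<2K$. By minimality, there is a constant row $w$ with $w\xi(\omega_0)=1$ and $wb_j(\omega_0)=0$ for $K\le j<k$.

Choose constant vectors $u,u_K,\dots,u_{k-1}$ such that $b_ku=\xi+\sum_{j=K}^{k-1}b_ju_j$ at $\omega_0$. The matrix $[b_0,\dots,b_{K-1}]$ has a continuous right inverse. So there are continuous $u_0,\dots,u_{K-1}$, vanishing at $\omega_0$, for which
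$$b_ku=\xi+\sum_{j<k}b_ju_j\qquad\text{near }\omega_0.$$
Put $z_j=\xi+\sum_{i<j}b_iu_i$ for $j\le k$. Then $wz_j(\omega_0)=1$, so $wz_j>0$ near $\omega_0$. For $V_j:=u_jw/(wz_j)$ we obtain
$$(I+b_jV_j)z_j=z_{j+1},\qquad \det(I+t\,b_jV_j)=\frac{(1-t)\,wz_j+t\,wz_{j+1}}{wz_j}>0.\qquad∎$$

**Proposition 12.** *For every $M\geq1$ there are $N\ge2$ and a positive sequence $V^0=(V^0_0,\dots,V^0_{N-1})$ on $\Omega$ with the following property. If $W$ is open and $g$ is a product of $M$ elementary maps on $W$, then there is a continuous $V$, equal to $V^0$ outside $W$, with*
$$P_N(V)=P_N(V^0)\,g.$$

*Proof.* Let $q=2d^3$ and $N=2Kq(m+1)M$. Divide $\{0,\dots,N-1\}$ into $M$ consecutive *groups*. Divide each group into $m+1$ *windows*, and each window into $q$ *blocks* of length $2K$. The index of $e_i$ is read modulo $d$.

*Step 1: local preparation.* Fix a point $\omega_0$ and a window with first index $j_0$. Apply Lemma 11 to its blocks in turn. In the $i$-th block, let $\xi$ be the image of $e_i$ under the product of the factors already chosen in this window. Set $V_j=0$ from the resulting index $k=k_i$ to the end of the block.

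Near $\omega_0$, this gives a positive sequence on the window, indices $k_1<\dots<k_q$ and vectors $u_i$ such that
$$V_{k_i}=0,\qquad (I+b_{k_i-1}V_{k_i-1})\cdots(I+b_{j_0}V_{j_0})\,e_i=b_{k_i}u_i.\tag{4}$$

*Step 2: definition of $V^0$.* Fix a group. Every point has a neighbourhood on which Step 1 applies to all $m+1$ windows of the group. Since $\dim\Omega=m$, this cover has a finite open refinement $\mathcal O_0\cup\dots\cup\mathcal O_m$ in which each family $\mathcal O_c$ consists of pairwise disjoint sets [19].

Shrink it to a cover by open sets $O'$ with $\overline{O'}\subset O$. Choose $\chi_O:\Omega\to[0,1]$ supported in $O$ and equal to $1$ on $O'$. For $O\in\mathcal O_c$, let $V^O$ be a sequence on $O$ given by Step 1 for window $c$. On that window set
$$V^0:=\sum_{O\in\mathcal O_c}\chi_OV^O.$$
Doing this in every group defines a positive $V^0$.

Write $P_j=P_j(V^0)$. For a window $c$ starting at $j_0$, put $F=P_{j_0}^{-1}$. If $O\in\mathcal O_c$, then (4) becomes
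$$V^0_{k_i}=0,\qquad P_{k_i}Fe_i=b_{k_i}u_i\qquad\text{on }O',$$
where $k_i$ and $u_i$ depend on $O$.

*Step 3: insertion of $g$.* Let $I+e_iv$ be a row map on $O'\cap W$. Replace $V^0_{k_i}$ on $O'$ by $u_ivF^{-1}P_{k_i}^{-1}$. This is a continuous change. On $O'$ it turns the identity factor at time $k_i$ into
$$P_{k_i}\,F(I+e_iv)F^{-1}\,P_{k_i}^{-1}.$$
By induction on time, several such replacements multiply $P_N$ on the right by the product of the corresponding maps $F(I+e_iv)F^{-1}$, with later times standing further left.

Within one window, $e_i$ runs through the standard basis $2d^2$ times. Apply Lemma 10 to $F^{-1}hF$, where $h$ is any elementary map on $O'\cap W$. It follows that $h$ can be inserted in this window. The members of $\mathcal O_c$ are disjoint, so they can be treated simultaneously.

Now use (3) with a partition of unity subordinate to the sets $O'$, ordered by $c$. It shows that one group can insert any elementary map on $W$. The $M$ groups together insert $g$. ∎

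### 3.3. Reduction of uniformly completely controllable systems to homotopic cocycles

Call an open set $W$ *sweeping* if $\bigcup_{j=0}^LT^jW=\Omega$ for some $L$. By compactness, every sweeping set contains the closure of a sweeping set. We use two published theorems.

- **Gutman [13, Theorem 6.1].** If $\Omega$ is a finite-dimensional compact metric space and $T$ has no periodic points, then for every $N$ there is a sweeping set $W_0$ with $W_0,TW_0,\dots,T^{N-1}W_0$ pairwise disjoint.
- **Vaserstein [22].** For $d\ge3$ there is a number $\nu(d,m)$ such that every null-homotopic map from a normal space of dimension at most $m$ into $SL_d(\mathbb R)$ is a product of at most $\nu(d,m)$ maps $I+fe_ie_j^\top$, with $i\ne j$ and $f$ continuous.

**Proposition 13.** *For every $M$ there are a sweeping set $W\ne\Omega$ and a cocycle $A_1$ homotopic to $A$ such that $A_1g$ is conjugate to a closed loop whenever $g$ is a product of $M$ elementary maps on $W$.*

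*Proof.* Take $N$ and $V^0$ from Proposition 12, and then $W_0$ from Gutman's theorem. Choose a sweeping $W$ with $\overline W\subset W_0$. Let $\chi:\Omega\to[0,1]$ be supported in $W_0$ and equal to $1$ on $W$. By positivity, $A_1:=AP_N(\chi V^0)$ is homotopic to $A$ through the cocycles $AP_N(t\chi V^0)$.

Given $g$, take $V$ from Proposition 12 and write $P_j=P_j(\chi V)$. Checking on $W$ and off $W$ separately gives $AP_N=A_1g$. In particular, all $P_j$ are invertible.

For $\omega\in W_0$ abbreviate $\Phi_j=\Phi_A(j,\omega)$, and define
$$U(T^j\omega):=\chi(\omega)V_j(\omega)\Phi_j^{-1}\qquad(0\le j<N),$$
$$H(T^j\omega):=\Phi_jP_j(\omega)P_N(\omega)^{-1}\Phi_j^{-1}\qquad(1\le j\le N).$$
Elsewhere put $U=0$ and $H=I$. Both maps are continuous, and $H=I$ on $W_0\cup T^NW_0$. For $0\le j<N$,
$$(A+BU)(T^j\omega)=\Phi_{j+1}P_{j+1}(\omega)P_j(\omega)^{-1}\Phi_j^{-1}.$$
It follows that $(H\circ T)^{-1}(A+BU)H$ equals $AP_N$ on $W_0$ and $A$ elsewhere. Since $P_N=I$ outside $W_0$, we get $A+BU\sim A_1g$. ∎

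For open $O$, let $\mathcal G(O)$ consist of the maps $\Omega\to GL_d(\mathbb R)$ that are joined to $I$ by a homotopy equal to $I$ outside a compact subset of $O$. This is a normal subgroup of the group of all continuous maps $\Omega\to GL_d(\mathbb R)$.

**Lemma 14.** *If $W$ is sweeping and $C$ is homotopic to $C'$, then $C\sim C'g$ for some $g\in\mathcal G(W)$.*

*Proof.* Let $G_t$ be a homotopy from $I$ to $C'^{-1}C$. Let $\sigma_j$ be the partial sums of a partition of unity subordinate to $W,TW,\dots,T^LW$, with $\sigma_{-1}=0$. Then $C=C'g_0\cdots g_L$, where
$$g_j(\omega):=G_{\sigma_{j-1}(\omega)}(\omega)^{-1}G_{\sigma_j(\omega)}(\omega).$$
Replacing each $\sigma_i$ by $t\sigma_i$ shows that $g_j\in\mathcal G(T^jW)$.

For any cocycle $D$ and any $h\in\mathcal G(O)$, conjugation by $h^{-1}$ gives
$$Dh\sim(h\circ T)D=Dh',\qquad h':=D^{-1}(h\circ T)D\in\mathcal G(T^{-1}O).\tag{5}$$
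Applying (5) $L$ times replaces $g_L$ by an element of $\mathcal G(W)$. By normality, we can move this element to the left of $g_0\cdots g_{L-1}$, and it remains in $\mathcal G(W)$. Treat $g_{L-1},\dots,g_1$ in the same way. ∎

For fixed $W$, write $C\approx_MC'$ if $C\sim C'g$ for a product $g$ of $M$ elementary maps on $W$. Elementary maps are stable under inversion and conjugation. Hence this relation is symmetric, and $C\approx_MC'\approx_{M'}C''$ implies $C\approx_{M+M'}C''$.

**Lemma 15.** *Assume (H2). There is $M$, depending only on $d$ and $m$, such that $C\approx_MC'$ for every sweeping $W\neq\Omega$ and all homotopic cocycles $C,C'$.*

*Proof.* For $d=1$, the map $g$ of Lemma 14 is itself elementary.

*The case $d\ge3$.* Write the map of Lemma 14 as $g=g'\operatorname{diag}(\det g,1,\dots,1)$. The last factor is a row map on $W$. The map $g'$ is null-homotopic in $SL_d(\mathbb R)$ by a homotopy supported in an open set $W_1$ with $\overline{W_1}\subset W$.

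Collapse $\Omega\setminus W_1$ to a point. The quotient is compact and metrizable, and has dimension at most $m$ by the countable sum theorem. Vaserstein's theorem gives $g'=h_1\cdots h_\nu$, where each $h_k$ has the form $I+fe_ie_j^\top$ and equals a constant matrix $c_k$ outside $W_1$. Moreover, $c_1\cdots c_\nu=I$. With $S_k=c_1\cdots c_{k-1}$, we have
$$g'=\prod_{k=1}^{\nu}S_k\,(h_kc_k^{-1})\,S_k^{-1}.$$
Every factor is elementary on $W$, so $M=\nu(d,m)+1$ suffices.

*The case $d=2$.* Apply Lemma 14 to $C$ and its orthogonal polar factor. By Gram–Schmidt, the resulting $g$ is a null-homotopic orthogonal map times an upper triangular map with positive diagonal. The latter is a product of two row maps on $W$. Thus $C\approx_2Q$ for an orthogonal cocycle $Q$ homotopic to $C$. Likewise $C'\approx_2Q'$.

Since $Q$ and $Q'$ are homotopic, $Q=Q'R_\varphi$ with $\varphi:\Omega\to\mathbb R$ continuous. For orthogonal $D$ and $h=R_\psi$, formula (5) gives $h'=R_{(\det D)\,\psi\circ T}$. Split $\varphi$ by a partition of unity and move the pieces into $W$. This yields
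$$Q\sim Q'R_\theta,\qquad \operatorname{supp}\theta\subset W,\qquad\|\theta\|_\infty\le(L+1)\|\varphi\|_\infty.$$
We claim that one can arrange $\|\theta\|_\infty\le4$.

Suppose that $\Omega$ is totally disconnected. Approximate $\theta$ within $1/2$ by a locally constant function, round that function to a nearest multiple of $2\pi$, and subtract the result from $\theta$. This preserves $R_\theta$, does not enlarge the support, and gives $\|\theta\|_\infty\le\pi+1/2$.

Suppose that $T$ is a torus translation. It is minimal by (H1), and $\varepsilon=\det Q'$ is constant. Conjugating $Q$ by $R_\psi$, with $\psi:\Omega\to\mathbb R/2\pi\mathbb Z$, replaces $\varphi$ by $\varphi+\psi-\varepsilon\,\psi\circ T$. By minimality, $T$ multiplies each nonconstant Fourier mode by a number that is not a root of unity. Hence a trigonometric polynomial $\psi$ can cancel any given trigonometric polynomial, except for its mean when $\varepsilon=1$.

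In that case, taking for $\psi$ a character adds a constant to $\varphi$, and the constants so obtained are dense modulo $2\pi$. So in both cases we can make $\|\varphi\|_\infty\le4/(L+1)$ before moving it into $W$. This proves the claim.

Finally, $R_\theta=(R_{\theta/4})^4$, and for $|t|\le1$,
$$R_t=\begin{pmatrix}1&0\\ \tan t&\sec t\end{pmatrix}\begin{pmatrix}\cos t&-\sin t\\0&1\end{pmatrix}.$$
Therefore $Q\approx_8Q'$, and $M=12$ suffices. ∎

*Proof of Theorem 5.* Replacing $A$ by a closed loop changes neither controllability nor the set of closed loops. So we may assume that $C$ is homotopic to $A$. Take $M$ from Lemma 15, and then $W$ and $A_1$ from Proposition 13. Since $C$ is homotopic to $A_1$, we have $C\approx_MA_1$. By Proposition 13, $C=(H\circ T)^{-1}(A+BU)H$ for some continuous $U$ and $H$.

For the analytic statement, put
$$\mathcal L(X,Y):=(X\circ T)C-AX-BY,$$
so that $\mathcal L(H,UH)=0$. By controllability, every $d\times d$ matrix function $Z$ is a sum of terms
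$$A(\omega)A(T^{-1}\omega)\cdots A(T^{1-j}\omega)\,B(T^{-j}\omega)\,Z_j(\omega),\qquad0\le j<K.$$
Here $Z_j=G_jZ$, where the $G_j$ are the blocks of the Moore–Penrose right inverse of the reachability matrix. They are analytic.

A term with $j=0$ equals $\mathcal L(0,-Z_0)$. A term with $j\ge1$ has the form
$$AX=\mathcal L(-X,0)+(X\circ T)C,$$
and $(X\circ T)C$ is a term of the displayed form with index $j-1$. Iterating gives a linear right inverse $\mathcal R$ of $\mathcal L$ that is bounded in the supremum norm and preserves analyticity.

Approximate $(H,UH)$ uniformly by trigonometric polynomials $(H',Y')$, and set
$$(H'',Y'')=(H',Y')-\mathcal R\mathcal L(H',Y').$$
This pair is analytic, lies in $\ker\mathcal L$, and is as close to $(H,UH)$ as we wish. Then $H''$ is invertible, and it conjugates the closed loop with feedback $Y''(H'')^{-1}$ to $C$. ∎

### 3.4. Proof of the main result and its corollaries

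*Proof of Theorem 4.* (i) Suppose that a closed loop has the given spectrum, and take its spectral splitting from (S1). If $T$ is uniquely ergodic, then by (S2) a cocycle on a line bundle has a one-point spectrum. Hence $\operatorname{rank}E_i\ge r(a_i,b_i)$.

Conversely, let $C$ be homotopic to a closed loop and have the stated splitting. By Proposition 9, each restriction $C|_{E_i}$ is homotopic to a cocycle $C_i$ with spectrum $[a_i,b_i]$. Then $C_1\oplus\dots\oplus C_\ell$ is homotopic to $C$ and has the required spectrum. By Theorem 5, it is conjugate to a closed loop.

(ii) Sufficiency follows from (i) by grouping line bundles. For necessity, assigning $d$ distinct points gives a closed loop that splits into line bundles. Next assign a single point $\gamma<\min\Sigma_{\rm ED}(A)$. By (S2), for large $K$,
$$\|\Phi_A(K,\omega)^{-1}\Phi_{A+BU}(K,\omega)\|<1\qquad\text{for all }\omega.$$
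Variation of constants gives
$$\Phi_A(K,\omega)^{-1}\Phi_{A+BU}(K,\omega)-I=\sum_{j<K}b_j(\omega)\,U(T^j\omega)\,\Phi_{A+BU}(j,\omega).$$
The left side is invertible, so Definition 2 holds. ∎

*Proof of Corollary 6.* Map a Cantor set $\mathcal C$ continuously onto the closure of $\{(A_n,B_n):n\in\mathbb Z\}$. Let $Z\subset\mathcal C^{\mathbb Z}$ be the preimage of the hull of $(A_n,B_n)$. Let $Y$ be a minimal subshift that is not uniquely ergodic [20].

Choose $\omega_*\in Z\times Y$ lying over the given sequence, and let $\Omega$ be its orbit closure under the shift. If the hull is minimal, every minimal subset of $Z\times Y$ maps onto it. In that case choose $\omega_*$ in such a subset.

The space $\Omega$ is totally disconnected and has $Y$ as a factor. Hence it satisfies (H1) and (H2) and is not uniquely ergodic. The zeroth coordinate defines $A$ and $B$ on $\Omega$. The uniform bound on steering controls in [9] passes to limits of translates, so Definition 2 holds.

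The cocycle $A$ is homotopic to a locally constant one, and hence to $\operatorname{diag}(\operatorname{sign}\det A,1,\dots,1)$. Apply Theorem 4(ii) and (S1), and put $U_n=U(T^n\omega_*)$. If $\Omega$ is minimal, then $(A_n,B_n,U_n)$ is recurrent. ∎

*Proof of Corollary 7.* (i) The translation is uniquely ergodic, so Theorem 4 gives $p+2q\le d$. A constant cocycle is homotopic to a diagonal one. This settles the case where $A$ is homotopic to a constant, which includes $d=1$.

Let $\chi:\mathbb T^k\to\mathbb R/2\pi\mathbb Z$ be a character, and choose $\beta\in\mathbb R$ with $\chi\circ T=\chi+\beta$. The cocycle
$$S_\chi:=R_{\chi+\beta/2}\operatorname{diag}(1,-1)$$
preserves the line field of angle $\chi/2$ and its orthogonal complement.

For $d\ge3$ we have $\pi_1(SO(d))=\mathbb Z/2$ and $\pi_2(SO(d))=0$. So for $k\le2$, a homotopy class of cocycles is determined by the sign of the determinant and a homomorphism $\mathbb Z^k\to\mathbb Z/2$. Every class therefore contains a cocycle $\operatorname{diag}(S_\chi,\pm1,1,\dots,1)$, and Theorem 4(ii) applies.

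(ii) A single point or interval is assignable by Theorem 4(i) with $\ell=1$, so let $p=2$. Over the circle, every class with negative determinant contains some $S_\chi$. Every class with positive determinant contains some $R_\chi$. A cocycle in the latter class changes the degree of a line field by $2\deg\chi$, so it has no invariant line field if $\chi\ne0$. Hence $\Sigma$ is assignable exactly when some closed loop has negative determinant or is homotopic to a constant.

Suppose that $A$ has neither property, and write the closed loops as $(I+BV)A$.

- If $B$ has rank two somewhere, then $I+BV$ can describe any loop of rotations over a small arc. This can cancel the degree of $A$.
- If $B$ has rank one everywhere, then $V=-2B^\top/\operatorname{tr}(BB^\top)$ reverses the sign of the determinant.
- Otherwise $\operatorname{rank}B\le1$ and $B$ vanishes somewhere. Then $\det(I+BV)=1+\operatorname{tr}(BV)$ equals $1$ at some point, so it is positive everywhere. Thus $I+tBV$ is invertible for $t\in[0,1]$, and every closed loop is homotopic to $A$.

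(iii) Let $L>0$, let $\omega_1\in\mathbb R/2\pi\mathbb Z$ be the first coordinate, and consider the almost Mathieu cocycle
$$\begin{pmatrix}z-2e^L\cos\omega_1&-1\\1&0\end{pmatrix},$$
with $z$ in the spectrum of the associated Schrödinger operator. It is analytic and homotopic to $I$. Its Lyapunov exponents are $\pm L$ for every irrational frequency [6], and it has no exponential dichotomy [16, 17].

By (S2), its dichotomy spectrum has endpoints $\pm L$. If this spectrum were disconnected, it would equal $\{-L,L\}$ and would miss $0$. Hence it is $[-L,L]$.

Take a direct sum of positive multiples of $q$ such cocycles, $p$ positive constants, and $d-p-2q$ further constants $e^\gamma$ with $\gamma\in\Sigma$. This gives an analytic cocycle homotopic to $I$ with spectrum $\Sigma$. Now apply Theorem 5. ∎

## 4. Appendix

Here $T$ is uniquely ergodic. Its invariant measure $\mu$ has no atoms, because $T$ has no periodic points. Put
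$$\lambda_n^\pm(C):=\frac1n\int\log\|\Phi_C(n,\omega)^{\pm1}\|\,d\mu.$$
By subadditivity and (S2), these sequences converge to their infima, which are $\max\Sigma_{\rm ED}(C)$ and $-\min\Sigma_{\rm ED}(C)$ respectively.

Both constructions use infinite products. Suppose that $J_k$ are bundle endomorphisms with $\|J_k-I\|_\infty\le2^{-k}\eta$ and $\eta<1$. Then $CJ_0\cdots J_k$ and its inverse converge uniformly, with bounds depending only on $\eta$ and the bounds of $C^{\pm1}$. The limit is homotopic to $C$ through $C\prod_k(I+t(J_k-I))$.

The first construction follows the idea of Millionshchikov's rotation method [8], in which small rotations bring two invariant directions together.

**Lemma 16.** *Suppose that a cocycle on $E$ preserves a splitting into two line bundles. For every $L>0$, it is homotopic to a cocycle with spectrum $[-L,L]$.*

*Proof.* Rescale along the two line bundles to obtain a homotopic cocycle $C_0$ that multiplies their norms by $e^{L}$ and $e^{-L}$. Fix $\omega_0\in\Omega$.

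*Step 1: halving the angle.* Let $C\sim C_0$, with expanding and contracting bundles $E^+$ and $E^-$ making the angle $\theta\in(0,\pi/2]$ at $\omega_0$. Let $\delta>0$. We construct $J$ such that $CJ\sim C$, the corresponding angle for $CJ$ is $\theta/2$, and
$$\|J-I\|_\infty\le0.6\,\theta,\qquad\int\|J-I\|\,d\mu<\delta.$$

On a small compact neighbourhood $Z$ of $\omega_0$, choose unit vectors $e^\pm$ spanning $E^\pm$. Their angle should equal $\theta$ at $\omega_0$ and exceed $\theta/2$ on $Z$. For $t\in[0,1]$, let $G$ be the rotation of $E(\omega)$ by $t\theta/2$ in the direction from $e^+$ to $e^-$.

In the basis $(e^+,e^-)$, the upper left entry of $G$ is positive. Hence $G=XDY$, with $X$ lower unitriangular, $D$ positive diagonal and $Y$ upper unitriangular. These factors are continuous on $Z\times[0,1]$ and equal $I$ at $t=0$.

Given $N$, choose an open set $O$ with $\omega_0\in O\subset Z$ whose iterates $T^nO$, $|n|\le N+1$, are disjoint. Substitute $t=\chi(\omega)$, where $\chi:\Omega\to[0,1]$ is supported in $O$ and $\chi(\omega_0)=1$. Set
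$$h_n=Y^{-1}\ \ (-N\le n\le0),\qquad h_n=XD^{1-n/N}\ \ (1\le n\le N),\qquad h_n=I\ \ (|n|>N).$$
For $\omega\in O$ write $\Phi_n=\Phi_C(n,\omega)$. Define $H(T^n\omega)=\Phi_nh_n\Phi_n^{-1}$ for $|n|\le N$, and $H=I$ elsewhere. Then $(H\circ T)CH^{-1}=CJ$, where
$$J(T^n\omega)=\Phi_n\,h_{n+1}h_n^{-1}\,\Phi_n^{-1}\qquad(-N-1\le n\le N),$$
and $J=I$ elsewhere. The middle factor $h_{n+1}h_n^{-1}$ takes the following values.

| $n$ | $-N-1$ | $-N\le n<0$ | $0$ | $0<n<N$ | $N$ |
|---|---|---|---|---|---|
| $h_{n+1}h_n^{-1}$ | $Y^{-1}$ | $I$ | $XD^{1-1/N}Y$ | $XD^{-1/N}X^{-1}$ | $X^{-1}$ |

Conjugation by $\Phi_n$ multiplies the size of diagonal entries by $O(1)$, that of the lower entry by $O(e^{-2Ln})$, and that of the upper entry by $O(e^{2Ln})$. The constants do not depend on $N$ or on the chosen neighbourhood of $\omega_0$.

Thus $J=G+O(1/N)$ at level $n=0$, and $J=I+O(1/N)$ at all other levels. Since $\|G-I\|\le\theta/2$, a large $N$ gives the uniform bound. Shrinking the neighbourhood then gives the integral bound. At $\omega_0$, the new invariant lines are $Y^{-1}E^+=E^+$ and $Y^{-1}E^-=G^{-1}E^-$. Their angle is $\theta/2$.

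*Step 2: passage to the limit.* Iterate Step 1 with tolerances $\delta_k$, obtaining $C_{k+1}=C_kJ_k\sim C_0$. Since $0.6\cdot\pi/2<1$, these cocycles converge to a cocycle $C_\infty$ homotopic to $C_0$. For every $n$,
$$\lambda_n^\pm(C_\infty)=\lim_k\lambda_n^\pm(C_k)\ge L.$$
Once $C_k$ is known, choose $n_k$ with $\lambda^\pm_{n_k}(C_k)<L+2^{-k}$. For fixed $n$, the functionals $\lambda_n^\pm$ are Lipschitz in $L^1(\mu)$ on cocycles that are uniformly bounded together with their inverses. We can therefore take $\delta_j$, $j\ge k$, so small that $\lambda_{n_k}^\pm(C_\infty)<L+2^{1-k}$. This imposes finitely many conditions on each $\delta_j$. Hence the spectrum of $C_\infty$ has endpoints $\pm L$.

Suppose that some $\gamma\in(-L,L)$ were not in the spectrum. By (S3), the dichotomy projections of $e^{-\gamma}C_k$ would be bounded in $k$. This is impossible, because the angle between their range and kernel at $\omega_0$ tends to zero. ∎

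**Lemma 17.** *Let $\operatorname{rank}E\ge2$ and $\Delta>0$. Every homotopy class of cocycles on $E$ contains a cocycle $C$ with $\max\Sigma_{\rm ED}(C)-\min\Sigma_{\rm ED}(C)=\Delta$.*

*Proof.* Put $\kappa(M)=\log(\|M\|\,\|M^{-1}\|)$, $\Lambda_n=\lambda_n^++\lambda_n^-$ and $\Lambda=\inf_n\Lambda_n=\lim_n\Lambda_n$. We construct a path of cocycles along which $\Lambda$ is continuous and passes through $\Delta$.

*Step 1: a perturbation claim.* For $0<\eta\le1/2$ there is $c(\eta)$ with the following property. Let $\mathcal K$ be a compact set of cocycles on $E$, and let $n\ge1$. Then there is $p_*$ such that, for any integers $p,p'\ge p_*$, some continuous $J$ with $\|J-I\|_\infty\le\eta$ satisfies
$$|\Lambda_q(CJ)-\Lambda_n(C)|\le c(\eta)/n\qquad(C\in\mathcal K,\ q\in\{p,p'\}).\tag{6}$$

We first use random perturbations. Let $\mathcal Y$ be the closed Frobenius ball of radius $\eta$ in $\mathbb R^{d\times d}$. For $y\in\mathcal Y$, put $J(\omega,y)=I+\pi_\omega y|_{E(\omega)}$, where $\pi_\omega$ is the orthogonal projection onto $E(\omega)$.

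Let $y$ be uniformly distributed. In an orthonormal basis of $E(\omega)$, both $J$ and $J^{-1}$ then have bounded densities with bounded support, independent of $\omega$. So $\mathbb E\log|\langle w,J^{\pm1}v\rangle|$ is bounded below uniformly over unit vectors $v,w$. For suitable singular vectors $v$ of $M_1$ and $w$ of $M_2$,
$$\|M_2JM_1\|\ge\|M_2\|\,\|M_1\|\,|\langle w,Jv\rangle|,$$
and the same argument applies to the inverses. Together with subadditivity, this gives
$$|\mathbb E\,\kappa(M_2JM_1)-\kappa(M_2)-\kappa(M_1)|\le c'(\eta)\tag{7}$$
for some $c'(\eta)>0$ and all isomorphisms $M_1,M_2$ between the relevant fibres.

Define a stationary process $(y_j)$ as follows. Choose a residue class modulo $n$ uniformly at random. On this class the $y_j$ are independent and uniform in $\mathcal Y$, and off it they are zero. Set
$$\Psi_{C,q}(\omega,y_0,\dots,y_{q-1}):=\frac1q\,\kappa\bigl(C(T^{q-1}\omega)J(T^{q-1}\omega,y_{q-1})\cdots C(\omega)J(\omega,y_0)\bigr).$$
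Condition on the residue class and apply (7) at each of the at most $q/n+1$ random factors. The product breaks into $q/n+O(1)$ unperturbed pieces of length $n$ and at most two shorter pieces. Hence
$$\Bigl|\int\mathbb E\,\Psi_{C,q}\,d\mu-\Lambda_n(C)\Bigr|\le 2c'(\eta)/n$$
for all $C\in\mathcal K$ and all $q$ beyond some $p_*$.

We now replace the process by a continuous function. For $q\in\{p,p'\}$ and $C\in\mathcal K$, the functions $\Psi_{C,q}$ form a compact family of continuous functions. Let $q=\max(p,p')$, and let $\rho_q$ be the law of $(y_0,\dots,y_{q-1})$. It suffices to find a continuous $y:\Omega\to\mathcal Y$ for which the law of
$$(\omega,y(\omega),\dots,y(T^{q-1}\omega))$$
under $\mu$ is arbitrarily close to $\mu\otimes\rho_q$ in the weak topology.

Take a Rokhlin tower of height $h\gg q$ and of measure close to $1$. Partition its base into finitely many measurable sets whose first $h$ iterates have small diameter. Since $\mu$ has no atoms, each piece of positive measure carries a measurable map into $\mathcal Y^h$ that sends normalized $\mu$ to $\rho_h$. For $\omega$ in the piece, let $y(T^j\omega)$ be the $j$-th coordinate of this map. Put $y=0$ elsewhere.

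By stationarity, the resulting law approaches $\mu\otimes\rho_q$ as the diameters, the ratio $q/h$ and the measure outside the tower tend to zero. By the theorems of Lusin and Tietze, $y$ can be made continuous, with values in $\mathcal Y$, by a change on a set of arbitrarily small measure. This proves (6) with $c=3c'$.

*Step 2: construction of the path.* Let $Q$ be an isometric cocycle in the given class. Since $\operatorname{rank}E\ge2$, there is a continuous symmetric endomorphism $X$ of $E$ that is nonscalar near some point of $\operatorname{supp}\mu$. Put $C_0^t=Qe^{tX}$. Then $\Lambda_1(C_0^t)\to\infty$ as $t\to\infty$.

Choose $\eta_0\le1/2$ so small that $\|J_k-I\|\le2^{-k}\eta_0$ for all $k\geq0$ implies $\sum_k\kappa(J_k)\le\Delta/2$. Put $n_0=1$, and fix $\tau$ with
$$\Lambda_1(C_0^\tau)>\Delta+c(\eta_0)+1.$$
From now on $t\in[0,\tau]$. All cocycles constructed below, and their inverses, obey a common bound known in advance.

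Given $C_k^t$, $\eta_k$ and $n_k$, let $p_k$ be the threshold $p_*$ from Step 1 for these data. Make the following choices in order.

1. Choose $\eta_{k+1}\le\eta_k/2$ so small that, for cocycles obeying the common bound, further factors within $\eta_{k+1},\eta_{k+1}/2,\dots$ of $I$ change $\Lambda_{p_k}$ by at most $2^{-k}$ in total.
2. Choose a multiple $n_{k+1}\ge p_k$ of $(k+1)!$ with $c(\eta_{k+1})/n_{k+1}\le2^{-k-1}$.
3. Take $J_k$ from Step 1 with $\eta=\eta_k$, $n=n_k$, $p=p_k$ and $p'=n_{k+1}$. Put $C_{k+1}^t=C_k^tJ_k$.

Let $C_\infty^t$ be the limit, and put $f_k(t)=\Lambda_{n_k}(C_k^t)$. By (6), $|f_{k+1}-f_k|\le c(\eta_k)/n_k$. Hence $f_k$ converges uniformly to a continuous function $f$, and $|f-f_0|\le c(\eta_0)+1$.

Each fixed $n$ divides $n_k$ for large $k$. Subadditivity therefore gives
$$\Lambda_n(C_\infty^t)=\lim_k\Lambda_n(C_k^t)\ge f(t).$$
On the other hand,
$$\Lambda_{p_k}(C_\infty^t)\le f_k(t)+c(\eta_k)/n_k+2^{-k}\longrightarrow f(t).$$
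Thus $\Lambda(C_\infty^t)=f(t)$. The choices of $\eta_0$ and $\tau$ give $f(0)<\Delta<f(\tau)$, and the intermediate value theorem finishes the proof. ∎

## References

[1] A. Avila, J. Bochi, D. Damanik, Cantor spectrum for Schrödinger operators with potentials arising from generalized skew-shifts, *Duke Math. J.* 146 (2009).

[2] A. Avila, D. Damanik, Dense phenomena for ergodic Schrödinger operators: I. Spectrum, integrated density of states, and Lyapunov exponent, arXiv:2506.14259.

[3] A. Babiarz, L. V. Cuong, A. Czornik, T. S. Doan, Necessary and sufficient conditions for assignability of dichotomy spectrum of one-sided discrete time-varying linear systems, *IEEE Trans. Automat. Control* 67 (2022).

[4] A. Babiarz, A. Czornik, E. Makarov, M. Niezabitowski, S. Popova, Pole placement theorem for discrete time-varying linear systems, *SIAM J. Control Optim.* 55 (2017).

[5] A. Babiarz, A. Czornik, S. Siegmund, Sufficient conditions for assignability of nonuniform dichotomy spectrum of discrete time-varying linear systems, *Adv. Contin. Discrete Models* (2022), article 20.

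[6] J. Bourgain, S. Jitomirskaya, Continuity of the Lyapunov exponent for quasiperiodic operators with analytic potential, *J. Stat. Phys.* 108 (2002).

[7] R. Bumby, E. D. Sontag, H. J. Sussmann, W. Vasconcelos, Remarks on the pole-shifting problem over rings, *J. Pure Appl. Algebra* 20 (1981).

[8] V. M. Millionshchikov, Proof of the existence of irregular systems of linear differential equations with almost periodic coefficients, *Differ. Uravn.* 4 (1968).

[9] L. V. Cuong, T. S. Doan, Assignability of dichotomy spectrum for discrete time-varying linear control systems, arXiv:1908.04763.

[10] P. Duarte, S. Klein, Topological obstructions to dominated splitting for ergodic translations on the higher dimensional torus, *Discrete Contin. Dyn. Syst.* 38 (2018).

[11] A. Fathi, M. Herman, Existence de difféomorphismes minimaux, *Astérisque* 49 (1977).

[12] A. Furman, On the multiplicative ergodic theorem for uniquely ergodic systems, *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997).

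[13] Y. Gutman, Mean dimension and Jaworski-type theorems, *Proc. London Math. Soc.* 111 (2015); arXiv:1208.5248.

[14] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer, 1981.

[15] M. Herman, Une méthode pour minorer les exposants de Lyapounov et quelques exemples montrant le caractère local d'un théorème d'Arnold et de Moser sur le tore de dimension 2, *Comment. Math. Helv.* 58 (1983).

[16] R. Johnson, Exponential dichotomy, rotation number, and linear differential operators with bounded coefficients, *J. Differential Equations* 61 (1986).

[17] D. Damanik, Schrödinger operators with dynamically defined potentials, *Ergodic Theory Dynam. Systems* 37 (2017).

[18] R. Johnson, M. Nerurkar, Controllability, stabilization, and the regulator problem for random differential systems, *Mem. Amer. Math. Soc.* 136 (1998), no. 646.

[19] P. A. Ostrand, Covering dimension in general spaces, *General Topology Appl.* 1 (1971).

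[20] J. C. Oxtoby, Ergodic sets, *Bull. Amer. Math. Soc.* 58 (1952).

[21] R. J. Sacker, G. R. Sell, A spectral theory for linear differential systems, *J. Differential Equations* 27 (1978), 320–358.

[22] L. N. Vaserstein, Reduction of a matrix depending on parameters to a diagonal form by addition operations, *Proc. Amer. Math. Soc.* 103 (1988), 741–746.

[23] Attainability, Lyapunov reducibility, and assignability of Lyapunov invariants of linear discrete-time systems, *IEEE Trans. Automat. Control*, doi:10.1109/TAC.2023.3348701.
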